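\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\iprod}[1]{\langle#1\rangle}

\title{Global stabilization of an infinite dimensional quantum stochastic system in order-optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine, up to constant factors, how long it takes to drive a cavity mode of large energy to a prescribed photon-number state with non-demolition measurements and bounded real displacements. The model is the ideal photon box on the full Fock space, and we assume that no other photon number has the measurement statistics of the target. We construct one output feedback, using auxiliary random numbers but no state estimate, under which every initial state converges almost surely to the target. The mean infidelity at step $k$ is at most the initial probability of having more than about $ck^2$ photons, plus a remainder that tends to zero uniformly in the initial state. Every bounded feedback, even one that knows the state, obeys the reverse inequality with another constant. The optimal time to reach infidelity $\epsilon$ from mean photon number $E\to\infty$ is therefore of order $\sqrt{E/\epsilon}$. Under a Diophantine condition, satisfied by almost all measurement parameters, the remainder decays faster than every power of $k$, the feedback can be made deterministic, and it attains the minimax rate under every photon-number moment bound.
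\end{abstract}

\section{Introduction}

We consider a controlled Markov process on the unit sphere of Fock space, given by Equation~\eqref{eqn:model} below. Each step consists of a two-outcome measurement followed by a displacement of amplitude at most $\bar\alpha$. The goal is convergence to a photon-number state $\ket{\bar n}$, which is what we mean by stabilization throughout. We ask how the time this takes depends on the initial state.

The process describes a microwave cavity probed by atoms that perform Quantum Non-Demolition (QND) measurements, and driven by short coherent pulses. Feedback for this system was proposed in~\cite{MDR,Dotsenko} and realized in~\cite{Sayrin}. The convergence proofs in~\cite{MDR,Amini} are finite dimensional, as is the exponential stabilization theorem of~\cite{ABP}.

The closest earlier result is that of Somaraju, Mirrahimi and Rouchon~\cite{SMR}, who work without truncation. Their state feedback minimizes a Lyapunov function $V$ that grows like the logarithm of the photon number. Given $\epsilon$ and a bound on the initial mean of $V$, they tune the feedback so that every limiting law gives mass at least $1-\epsilon$ to the target. Their theorem gives no convergence time. Silveira, Pereira da Silva and Rouchon~\cite{SPR} obtain almost sure convergence for initial states with finitely many photons, using a different actuator. It exchanges one photon at a time, so it needs at least $n-\bar n$ steps from $\ket n$.

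We keep the model of~\cite{SMR} and slightly weaken its non-degeneracy assumption. We show that a single controller gives almost sure convergence from every initial state, and that it needs only $O(\sqrt n)$ steps from $\ket n$ for any fixed accuracy. More generally, the infidelity follows the photon-number tail of the initial state. No feedback does better, apart from a constant rescaling of time and a vanishing additive term (Theorem~\ref{the:main}). Under a Diophantine condition we also find the exact minimax infidelity on the class of initial laws considered in~\cite{SMR}: if the mean of $V$ is at most $E$, it is $(E+o(1))/(2\ln k)$ (Corollary~\ref{cor:main}).

The lower bound is easy. To match it, one must remove of order $\sqrt n$ photons per step. The obstacle is that a displacement raises the mean energy of a Fock state, and that a measurement commuting with the photon number does not indicate in which direction to push. Our main observation is that the \emph{product of four consecutive outcomes}, with suitable displacements in between, does indicate it.

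Several ingredients are borrowed. Cooling by measuring a periodic function of a quadrature and then displacing is the method of de Neeve et al.~\cite{deNeeve}. They have qubit-controlled displacements for this purpose, whereas here the signal has to be extracted from the QND record. Kicks away from wrong Fock states appear in~\cite{MDR}, random controls in~\cite{CSR}, and switching on a running average of the output in~\cite{FT}. We also use exponential weights as in Combes and Thomas~\cite{CT}, a drift argument in the style of Hajek~\cite{Hajek}, an open-ended test in the sense of Robbins~\cite{Robbins}, and a restart schedule inspired by~\cite{LSZ}.

\subsection{Outline}
Section~\ref{sec:defs} contains the model and some formulas. Section~\ref{sec:main} defines the controller, states the main Theorem and proves it through a sequence of Lemmas. The last Section concludes.

\section{Definitions and System Description}\label{sec:defs}

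\subsection{Notation}
Let $\cH$ be the Hilbert space with orthonormal basis $\{\ket n:n\ge0\}$. Let $a$, $a^\dagger$ and $N=a^\dagger a$ be the annihilation, creation and number operators. We put
\[
x=\frac{a+a^\dagger}{2},\qquad p=\frac{a-a^\dagger}{2i},\qquad R=(N+1)^{1/2},\qquad r_n=\sqrt{n+1}.
\]
Thus $x^2+p^2=N+\frac12$ and $\|a\psi\|\le\|a^\dagger\psi\|=\|R\psi\|$. Let $\cH_\ell$ be the span of $\{\ket n:r_n\le\ell\}$, let $P_\ell$ be the orthogonal projector onto it, and let $Q_\ell=I-P_\ell$. A vector is \emph{finite} if it lies in some $\cH_\ell$. Computations with polynomials in $a,a^\dagger$ take place on $\bigcap_j\mathrm{Dom}(N^j)$, which is invariant under the dynamics.

We fix a target $\bar n\ge0$ and write
\[
F(\psi)=|\iprod{\bar n|\psi}|^2,\qquad \Pi=I-\ket{\bar n}\bra{\bar n},\qquad \bar r=r_{\bar n}.
\]
The set of Borel probability measures on the unit sphere of $\cH$ is $\cM_1$. The \emph{tail} of $\mu\in\cM_1$ is
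\[
\cT_\mu(\ell)=\int\|Q_\ell\psi\|^2\,d\mu(\psi).
\]
It is the probability of finding more than $\ell^2-1$ photons, and it tends to zero as $\ell\to\infty$ for every $\mu$.

\subsection{Discrete-time Markov process}
Fix real numbers $\theta,\phi$ and a control bound $\bar\alpha>0$. We label the atomic outcomes $g,e$ by $y=+1,-1$ and define
\[
M_{+1}=\cos(\theta+\phi N),\qquad M_{-1}=\sin(\theta+\phi N),\qquad D(\beta)=e^{\beta a^\dagger-\bar\beta a}.
\]
The initial state $\psi_0$ has law $\mu$, and
\begin{equation}\label{eqn:model}
\bbP(y_k=y\mid\text{past})=\|M_y\psi_k\|^2,\qquad
\psi_{k+1}=D(\alpha_k)\frac{M_{y_k}\psi_k}{\|M_{y_k}\psi_k\|}.
\end{equation}

A \emph{feedback} is a sequence of measurable maps
\[
\alpha_k=\alpha_k(\psi_0,\omega,y_0,\dots,y_k)\in[-\bar\alpha,\bar\alpha],
\]
where $\omega$ is a random seed, drawn in advance and independent of $\psi_0$. Every state feedback has this form. An \emph{output feedback} does not depend on $\psi_0$, and a \emph{deterministic} feedback does not depend on $\omega$. The \emph{mean infidelity} is
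\[
e_k(\mu)=1-\bbE F(\psi_k)=\bbE\|\Pi\psi_k\|^2 .
\]

The mean outcome in the state $\ket n$ is $f(n)=\cos(2\theta+2n\phi)$, and we set $\bar f=f(\bar n)$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $\theta,\phi,\bar n,\bar\alpha$.

\subsection{Some useful formulas}
Let $U=e^{i(\theta+\phi N)}$. Expanding the cosine and the sine gives
\begin{equation}\label{eqn:sums}
\sum_yM_yXM_y=\frac12\sum_{\tau=\pm1}U^{-\tau}XU^{\tau},\qquad
\sum_yy\,M_yXM_y=\frac12\sum_{\sigma=\pm1}U^{\sigma}XU^{\sigma}.
\end{equation}
We use the standard relations
\begin{gather*}
D(\beta)D(\gamma)=e^{i\,\mathrm{Im}(\beta\bar\gamma)}D(\beta+\gamma),\qquad UD(\beta)=D(e^{i\phi}\beta)U,\\
D(-\beta)aD(\beta)=a+\beta,\qquad D(it)=e^{2itx}\quad(t\in\mathbb R),
\end{gather*}
and, for real $\alpha$, the bound
\begin{equation}\label{eqn:small}
\|(D(\alpha)-I)\psi\|\le2|\alpha|\,\|R\psi\|.
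\end{equation}

We call a function $q$ on the unit sphere an \emph{effect} if $q(\psi)=\iprod{\psi|O\psi}$ for some operator $0\le O\le I$. Fix an output feedback, a projector $X$, a stopping time $T$ of the seed and the outcomes, and an event $\cE\subset\{T<\infty\}$ that they determine by time $T$. Then
\[
\psi_0\mapsto\bbE\big[\one_\cE\|X\psi_T\|^2\big]
\]
is an effect. Indeed, it equals $\bbE_\omega\sum\|XK\psi_0\|^2$, where the sum is over the stopped records in $\cE$ and $K$ is the corresponding product of operators $D(\alpha_k)M_{y_k}$. If $q$ is an effect, so is $1-q$.

Suppose an effect $q$ is bounded by $q_0\le1$ on the range of a projector $P$, and by $q_1\le1$ on the range of $Q=I-P$. The triangle inequality for $\|O^{1/2}\psi\|$ gives
\begin{equation}\label{eqn:split}
\sqrt{q(\psi)}\le\sqrt{q_0}\,\|P\psi\|+\sqrt{q_1}\,\|Q\psi\|.
\end{equation}
In particular,
\begin{equation}\label{eqn:split2}
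q(\psi)\le\min\big\{q_0+q_1,\ \ 2q_0+2\|Q\psi\|^2,\ \ q_0+3\|Q\psi\|,\ \ \|Q\psi\|^2+3\sqrt{q_0}\big\}.
\end{equation}

Finally we recall the Azuma--Hoeffding inequality. If $Z_1,Z_2,\dots$ are adapted and $|Z_i|\le4$, then for $t>0$
\begin{equation}\label{eqn:azuma}
\bbP\Big(\Big|\sum_{i\le j}\big(Z_i-\bbE[Z_i\mid\text{past}]\big)\Big|\ge t\Big)\le2e^{-t^2/(32j)}.
\end{equation}

\section{Main Results}\label{sec:main}

We begin with the controller. Put $w=\frac12\min\{\bar\alpha,1\}$. Below, $\xi$ and $\zeta$ are fair random signs, while $u$ and $v$ have a fixed smooth even density supported in $[-1,1]$. They are independent and are drawn afresh for each block, cycle or kick. Together they form the seed $\omega$. The parameters $b_*,h,\eta_0>0$ and the positive integers $m_0,\Lambda$ are chosen in the proof.

\medskip\noindent\textbf{Block.} A block with parameter $b\in(0,w/2]$ consists of six steps. If its outcomes are $y_1,\dots,y_6$, its controls are
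\begin{equation}\label{eqn:block}
wu,\quad wv,\quad \zeta w-\xi b,\quad 0,\quad \zeta w+\xi b,\quad
w\,\mathrm{sgn}(\cos\phi)\,\xi\,y_3y_4y_5y_6 .
\end{equation}

\noindent\textbf{Sweep.} A sweep of length $L\ge1$ runs the blocks with $b=b_*/m$ for
\[
m=m_0+L,\ m_0+L-1,\ \dots,\ m_0+1 .
\]
It ends with a \emph{kick}, which is one step with control $wu$. It takes at most $7L$ steps.

\medskip\noindent\textbf{Test.} A test is a sequence of cycles $j=1,2,\dots$ of four steps each. Cycle $j$ has controls $\eta_ju,\ \eta_jv,\ 0,\ 0$, where $\eta_j=\eta_0e^{-\sqrt j}$. From its last two outcomes $y,y'$ we form
\[
Z_j=(y-\bar f)(y'-\bar f),\qquad S_j=Z_1+\dots+Z_j .
\]
The test raises an \emph{alarm} at the end of cycle $J=\inf\{j:|S_j|>hj^{3/4}\}\le\infty$.

\medskip\noindent\textbf{Controller.} Let $L_s=s^3$ if $s$ is a power of $\Lambda$, and $L_s=s$ otherwise. The controller makes attempts $s=1,2,\dots$, and attempt $s$ consists of
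\begin{enumerate}
\item a sweep of length $L_s$, followed by a test limited to $s$ cycles;
\item a sweep of length $s$, followed by a test with no time limit.
\end{enumerate}
An alarm in either test ends the attempt and starts the next one.

\begin{remark}
The parts of this design have the following roles.
\begin{enumerate}
\item The sign $\xi y_3y_4y_5y_6$ is correlated with the quadrature $x$ at distances of order $1/b$ from the origin. The last control of a block uses it to push the field inwards, and the sweep adjusts $b$ as the field shrinks.
\item Under assumption A1 below, there are arbitrarily large $n$ with $f(n)$ arbitrarily close to $\bar f$. The small displacements in the test expose these states quickly, yet hardly disturb the target.
\item Passing the first test certifies that the second sweep is long enough. This keeps the expected number of unlimited tests bounded.
\end{enumerate}
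\end{remark}

We use the following assumptions, the second only where it is mentioned.
\begin{enumerate}
\item[A1] $f(n)\ne\bar f$ for all $n\ne\bar n$.
\item[A2] There are $c,C>0$ such that $|f(n)-\bar f|\ge c(n+1)^{-C}$ for all $n\ne\bar n$.
\end{enumerate}
Assumption A1 forces $\phi/\pi$ to be irrational. It follows from the non-degeneracy assumed in~\cite{SMR}. For each $\theta$, both assumptions hold for almost every $\phi$ (see Remark~\ref{rem:ass}).

\begin{theorem}\label{the:main}
Suppose A1 holds and let $\bar\alpha>0$. The parameters can be chosen so that the controller is an output feedback bounded by $\bar\alpha$ with the following properties. There are $c_0>0$ and a sequence $\epsilon_k\to0$ such that, for every $\mu\in\cM_1$,
\begin{enumerate}
\item[(a)] almost surely $F(\psi_k)\to1$ and $\sum_k|\alpha_k|<\infty$;
\item[(b)] for all $k$,
\[
e_k(\mu)\le\cT_\mu(c_0k)+\epsilon_k .
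\]
\item[(c)] If A2 also holds, then $\epsilon_k$ decays faster than every power of $k$. In this case, freezing the seed at almost any value gives a deterministic output feedback that satisfies (a) and (b) for all $\mu$. Its remainder depends on the seed and also decays faster than every power of $k$.
\end{enumerate}
Conversely, for arbitrary $\theta$ and $\phi$,
\begin{enumerate}
\item[(d)] every feedback bounded by $\bar\alpha$ satisfies, for all $\mu$ and $k$,
\[
e_k(\mu)\ge\cT_\mu(3\bar\alpha k+\bar r)-3e^{-\bar\alpha k}.
\]
\end{enumerate}
\end{theorem}

Part (a) implies that the law of $\ket{\psi_k}\bra{\psi_k}$ converges weak-$*$ to the point mass at the target. This is the conclusion of~\cite{SMR}, for a different feedback, with $\epsilon=0$ and no condition on $\mu$.

To state the consequences of (b)--(d), define the \emph{settling time} $k(E,\epsilon)$ of a feedback as the least $k_0$ such that $e_k(\mu)\le\epsilon$ for all $k\ge k_0$ and all $\mu$ with mean photon number at most $E$. Recall also that the Lyapunov function of~\cite{SMR} can be written
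\[
V(\psi)=\sum_n\sigma_n|\iprod{n|\psi}|^2+\frac\delta2\big(\bar f^2-\iprod{\psi|f(N)\psi}^2\big).
\]
Here $\sigma_{\bar n}=0$, the other $\sigma_n$ are positive, and $\sigma_n=\ln n+O(1)$. We take $0\le2\delta<\min_{n\ne\bar n}\sigma_n$.

\begin{corollary}\label{cor:main}
Suppose A1 holds. In each statement below, the lower bound holds for every feedback bounded by $\bar\alpha$. The upper bound holds for the single controller of Theorem~\ref{the:main}.
\begin{enumerate}
\item[(i)] For $0<\epsilon\le\frac12$ and all sufficiently large $E$, depending on $\epsilon$,
\[
\frac1{5\bar\alpha}\sqrt{E/\epsilon}\ \le\ k(E,\epsilon)\ \le\ \frac2{c_0}\sqrt{E/\epsilon}.
\]
\item[(ii)] Under A2, for fixed $s,E>0$, the supremum of $e_k(\mu)$ over the laws with $\int\|N^{s/2}\psi\|^2d\mu\le E$ is of order $k^{-2s}$ as $k\to\infty$.
\item[(iii)] Under A2, for fixed $E>0$, the supremum of $e_k(\mu)$ over the laws with $\int V\,d\mu\le E$ is $(E+o(1))/(2\ln k)$.
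\end{enumerate}
\end{corollary}

\subsection{Overview of Proof}
Measurements commute with $R$, and a displacement $\alpha$ moves $R$ by $O(|\alpha|)$ up to exponentially small tails (Lemma~\ref{lem:speed}). This gives (d).

The central computation is Lemma~\ref{lem:energy}. By~\eqref{eqn:sums}, the product of four outcomes expands into sixteen terms. Ten contain a net rotation of phase space, and the first two controls of the block make their contribution bounded (Lemma~\ref{lem:smooth}). Four cancel when we average over $\xi$. The remaining two produce damping. It follows that $R$ falls at a constant speed during a sweep (Lemmas~\ref{lem:weight} and~\ref{lem:sweep}).

A test accepts the target with high probability (Lemma~\ref{lem:accept}). Uniformly over all inputs, it is unlikely to run for long on anything else (Lemmas~\ref{lem:certify} and~\ref{lem:late}). Lemma~\ref{lem:attempts} combines these facts along the sequence of attempts. We assume A1 from Lemma~\ref{lem:smooth} onwards.

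\subsection{Properties of the displacements}

\begin{lemma}\label{lem:speed}
For real $\alpha$ there is an entire family of bounded operators $D_z(\alpha)$, $z\in\mathbb C$, such that
\begin{equation}\label{eqn:Dz}
\iprod{m|D_z(\alpha)|n}=e^{z(r_m-r_n)}\iprod{m|D(\alpha)|n},
\end{equation}
and $\|D_z(\alpha)\|\le e^{2|z\alpha|}$ for $|z|\le1$.

Moreover, consider any feedback and any stopping time $T$ such that $\sum_{k<T}|\alpha_k|\le A$ on $\{T<\infty\}$. Then for $\ell,d\ge0$,
\begin{align}
\psi_0\in\cH_\ell&\ \Longrightarrow\ \bbE\big[\one_{T<\infty}\|Q_{\ell+2A+d}\psi_T\|^2\big]\le e^{-2d},\label{eqn:out}\\
\psi_0\perp\cH_{\ell+2A+d}&\ \Longrightarrow\ \bbE\big[\one_{T<\infty}\|P_{\ell}\psi_T\|^2\big]\le e^{-2d}.\label{eqn:in}
\end{align}
\end{lemma}
\begin{proof}
Let $B(z)$ be the operator whose only non-zero entries are, for $n\ge1$,
\begin{align*}
\iprod{n|B(z)|n-1}&=\sqrt n\,\big(e^{z(r_n-r_{n-1})}-1\big),\\
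\iprod{n-1|B(z)|n}&=-\sqrt n\,\big(e^{-z(r_n-r_{n-1})}-1\big).
\end{align*}
Since $0<r_n-r_{n-1}\le1/(2\sqrt n)$, this is an entire family with $\|B(z)\|\le|z|e^{|z|/2}$. Put
\[
D_z(\alpha)=\exp\big(\alpha(a^\dagger-a+B(z))\big).
\]
The operator $a^\dagger-a$ is essentially skew-adjoint on finite vectors. The Dyson series therefore shows that $D_z(\alpha)$ is entire and has norm at most $e^{|\alpha|\|B(z)\|}$. For imaginary $z$, the unitary $e^{zR}$ conjugates $a^\dagger-a$ to $a^\dagger-a+B(z)$. Thus \eqref{eqn:Dz} holds for imaginary $z$, and by analyticity for all $z$.

Taking $z=\pm1$ gives
\[
\|e^{\pm R}D(\alpha)\psi\|\le e^{2|\alpha|}\|e^{\pm R}\psi\|,
\]
first for finite $\psi$ and then, by closedness, on the domain of $e^{\pm R}$. The $M_y$ commute with $R$ and $\sum_yM_y^2=I$. Hence
\[
\exp\Big(-4\sum_{j<k}|\alpha_j|\Big)\,\|e^{\pm R}\psi_k\|^2
\]
is a non-negative super-martingale, and
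\[
\bbE\big[\one_{T<\infty}\|e^{\pm R}\psi_T\|^2\big]\le e^{4A}\|e^{\pm R}\psi_0\|^2 .
\]
The upper sign gives \eqref{eqn:out} and the lower sign gives \eqref{eqn:in}.
\end{proof}

Consider two steps with controls $\eta u$ and $\eta v$, and average over their outcomes and over $u,v$. By \eqref{eqn:sums}, they act on observables by
\begin{equation}\label{eqn:S}
\cS_\eta(X)=\frac14\sum_{\tau_1,\tau_2=\pm1}U^{-\tau_1-\tau_2}\,\bbE\big[D(-\gamma)XD(\gamma)\big]\,U^{\tau_1+\tau_2},
\end{equation}
where $\gamma=\eta(v+e^{i\tau_2\phi}u)$.

\begin{lemma}\label{lem:smooth}
Let $0<\eta\le1$, $|\beta|\le2$, $m\in\{\pm2,\pm4,\pm8\}$ and $Y\in\{I,a,a^\dagger\}$. Then
\[
\|R\,\cS_\eta(D(\beta)U^m)\|\le C/\eta,\qquad \|\cS_\eta(YD(\beta)U^m)\|\le C/\eta .
\]
\end{lemma}
\begin{proof}
Fix $\tau_2$. We have
\[
D(-\gamma)D(\beta)U^mD(\gamma)=e^{i\Theta}D(z)U^m,\qquad z=\beta+(e^{im\phi}-1)\gamma,
\]
where $\Theta$ is a real quadratic polynomial in $\mathrm{Re}\,\gamma$ and $\mathrm{Im}\,\gamma$ with bounded coefficients. Since $\sin\phi\ne0$ and $e^{im\phi}\ne1$, the variable $(z-\beta)/\eta$ has a fixed smooth compactly supported density on $\mathbb C$. The expectation of the operator above is therefore
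\[
X=\int g(z)D(z)\,d^2z\ U^m,
\]
where $g$ is smooth, supported in $|z|\le6$, and satisfies $\|g\|_{L^1}=1$ and $\|\nabla g\|_{L^1}\le C/\eta$. Using $\partial_zD(z)=(a^\dagger-\bar z/2)D(z)$ and integrating by parts, we get
\[
a^\dagger X=\int\Big(\frac{\bar z}2g-\partial_zg\Big)D(z)\,d^2z\ U^m .
\]
Hence $\|RX\|=\|a^\dagger X\|\le C/\eta$. The first bound follows because $U$ commutes with $R$. For the second, $D(-\gamma)YD(\gamma)$ differs from $Y$ by a scalar of modulus at most $2$, and $\|YX\|\le\|RX\|$.
\end{proof}

\subsection{Properties of the sweep}

\begin{lemma}\label{lem:energy}
There are $c_1\in(0,1]$ and $C_1>0$ with the following property. Let $b\in(0,w/2]$, and let $\psi'$ be the state after a block applied to a finite unit vector $\psi$. Then
\[
\bbE\|R\psi'\|^2\le\|R\psi\|^2+2\iprod{\psi|\Phi_b(R)\psi},
\]
where $\Phi_b(r)=-c_1br^2+C_1b^3r^4+C_1$.
\end{lemma}
\begin{proof}
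The first five controls in \eqref{eqn:block} have mean zero and do not depend on the outcomes. By \eqref{eqn:sums}, the mean evolution up to just before the last displacement is a mixture of unitaries $D(\gamma')U^j$. For each choice of the rotation signs, $\gamma'$ is a fixed linear combination of these five controls, so it is bounded and centred. This part of the block therefore raises the mean of $N$ by a bounded amount.

The last displacement replaces $N$ by $N+2\alpha x+w^2$. Consequently
\begin{equation}\label{eqn:energy1}
\bbE\|R\psi'\|^2\le\|R\psi\|^2+C+2w\,\mathrm{sgn}(\cos\phi)\,\iprod{\psi|\cS_w(X)\psi},
\end{equation}
where $X$ is the observable $\xi y_3y_4y_5y_6\,x$, pulled back through the last four measurements and averaged over $\xi,\zeta$. The second formula in \eqref{eqn:sums} gives
\begin{gather*}
X=\frac1{16}\sum_{\sigma\in\{\pm1\}^4}\bbE\big[\xi\,W_{-\sigma}^\dagger\,x\,W_\sigma\big],\\
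W_\sigma=U^{\sigma_4}D(\zeta w+\xi b)\,U^{\sigma_3+\sigma_2}D(\zeta w-\xi b)\,U^{\sigma_1}.
\end{gather*}
We distinguish three cases.

\emph{Case 1: $\sum_i\sigma_i\ne0$.} Write
\[
W_{-\sigma}^\dagger xW_\sigma=(W_{-\sigma}^\dagger xW_{-\sigma})(W_{-\sigma}^\dagger W_\sigma).
\]
The first factor is a combination of $I,a,a^\dagger$ with bounded coefficients. The second is a phase times $D(\beta)U^m$, with $|\beta|\le4w\le2$ and $m=2\sum_i\sigma_i\in\{\pm4,\pm8\}$. Neither depends on $u,v$. By Lemma~\ref{lem:smooth}, these terms contribute at most $C$ to \eqref{eqn:energy1}.

\emph{Case 2: $\sum_i\sigma_i=0$ and $\sigma_2+\sigma_3=0$.} Then $W_{\pm\sigma}=U^{\pm\sigma_4}D(2\zeta w)U^{\pm\sigma_1}$ does not depend on $\xi$. The term vanishes because $\bbE\xi=0$.

\emph{Case 3: $\sigma=\pm(1,-1,-1,1)$.} For the upper sign,
\[
W_\sigma=D\big(e^{i\phi}(\zeta w+\xi b)\big)D\big(e^{-i\phi}(\zeta w-\xi b)\big)=e^{i\vartheta}D(z),
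\]
and likewise $W_{-\sigma}=e^{-i\vartheta}D(\bar z)$, where
\[
\vartheta=(w^2-b^2)\sin2\phi,\qquad z=2\zeta w\cos\phi+2i\xi b\sin\phi .
\]
We have $D(-\bar z)x=(x+\mathrm{Re}\,z)D(-\bar z)$ and
\[
D(-\bar z)D(z)=\exp\big(4i\,\mathrm{Im}\,z\,(x+\tfrac12\mathrm{Re}\,z)\big).
\]
Hence
\[
W_{-\sigma}^\dagger xW_\sigma=(x+2\zeta w\cos\phi)\,
\exp\big(2i\vartheta+8i\xi b\sin\phi\,(x+\zeta w\cos\phi)\big).
\]
The lower sign gives the adjoint. After multiplying by $\xi/16$ and averaging over $\xi$, the two terms add up to
\[
-\frac18\sin(2\vartheta)\,(x+2\zeta w\cos\phi)\,\sin\big(8b\sin\phi\,(x+\zeta w\cos\phi)\big).
\]

Since $|2\vartheta|\le\frac12$, the number $\sin2\vartheta$ has the sign of $\sin2\phi$, and
\[
|\sin2\vartheta|\ge|\vartheta|\ge\tfrac34w^2|\sin2\phi| .
\]
Put $\kappa=8b|\sin\phi|\le2$. We multiply the sum of the two terms by $2w\,\mathrm{sgn}(\cos\phi)$ and conjugate by $D(\gamma)$ as in \eqref{eqn:S}. The result is
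\[
-\frac w4|\sin2\vartheta|\,(t+\zeta w\cos\phi)\sin\kappa t,\qquad t=x+\mathrm{Re}\,\gamma+\zeta w\cos\phi .
\]
This is a function of the single operator $x$. Because $t\sin\kappa t\ge\kappa t^2-\kappa^3t^4/6$ and $|t-x|\le3w$, it is at most
\[
-cbx^2+Cb^3x^4+C .
\]

It remains to average over the rotations $U^{\tau_1+\tau_2}$. As quadratic forms $x^4\le CR^4$, and $R$ is rotation invariant. The average of $x^2$ is
\[
\tfrac12(1+\cos^22\phi)\,x^2+\tfrac12\sin^2(2\phi)\,p^2\ \ge\ \tfrac14\sin^2(2\phi)\,R^2 .
\]
As $\sin2\phi\ne0$, substitution in \eqref{eqn:energy1} proves the Lemma.
\end{proof}

We next turn this estimate on the mean energy into one for an exponential weight. This step fixes $b_*$ and $m_0$.

\begin{lemma}\label{lem:weight}
There are $b_*>0$, $\lambda,\nu\in(0,1)$ and an integer $m_0\ge2b_*/w$ with the following property. If $m\ge m_0$ and $\psi\in\cH_{\nu m}$ is a unit vector, then the block with $b=b_*/m$ satisfies
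\[
\bbE\|e^{\lambda R}\psi'\|^2\le e^{-2\lambda\nu}\|e^{\lambda R}\psi\|^2+Ce^{\lambda\nu m}.
\]
\end{lemma}
\begin{proof}
Let $K$ be the product of the six operators $D(\alpha)M_y$ of the block. Write $\bbE\sum$ for the average over the seed and the sum over the outcomes, so that $\bbE\sum K^\dagger K=I$.

Replacing each $D(\alpha)$ by $D_z(\alpha)$ gives an entire family $K(z)$ with $\|K(z)\|\le e^{12}$ for $|z|\le1$. Let $K'$ be its derivative at $0$. By Cauchy's estimates, $\|K'\|\le C$ and
\[
\|K(\lambda)-K-\lambda K'\|\le C\lambda^2\qquad(0<\lambda\le\tfrac12).
\]
By \eqref{eqn:Dz}, on finite vectors
\[
e^{\lambda R}K=K(\lambda)e^{\lambda R},\qquad RK=KR+K' .
\]
The bounded operator $\Delta=\bbE\sum K^\dagger K'$ has the quadratic form of $\bbE\sum K^\dagger RK-R$, so it is self-adjoint. Thus
\begin{equation}\label{eqn:second}
\bbE\sum K(\lambda)^\dagger K(\lambda)\le I+2\lambda\Delta+C_2\lambda^2,
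\end{equation}
with $C_2$ independent of $b$ and $\lambda$.

For finite $\chi$ we have
\[
\bbE\sum\|RK\chi\|^2=\|R\chi\|^2+2\,\mathrm{Re}\iprod{R\chi|\Delta\chi}+\bbE\sum\|K'\chi\|^2 .
\]
Lemma~\ref{lem:energy} therefore gives $\mathrm{Re}\iprod{R\chi|\Delta\chi}\le\iprod{\chi|\Phi_b(R)\chi}$. Applied to $\chi_t=e^{-tR}\chi$, this reads
\[
-\frac d{dt}\iprod{\chi_t|\Delta\chi_t}\le2\iprod{\chi_t|\Phi_b(R)\chi_t}.
\]
Integrating over $t\ge0$, we obtain
\begin{equation}\label{eqn:Delta}
\iprod{\chi|\Delta\chi}\le\iprod{\chi|R^{-1}\Phi_b(R)\chi}.
\end{equation}

Choose $s_0\in(0,1]$ with $C_1s_0^2\le c_1/2$. Set $\nu=c_1s_0/16$ and $b_*=s_0/\nu$, and choose $\lambda\in(0,\frac12]$ with $C_2\lambda\le2\nu$. For $1\le r\le\nu m$ we have $br\le s_0$, so
\[
\Phi_b(r)/r\le-c_1br/2+C_1/r .
\]
The right side is always at most $C_1$. For $r\ge\nu m/2$ it is at most $-4\nu+2C_1/(\nu m)$, which is at most $-2\nu$ if $m_0$ is large.

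The function $1+2\lambda\Phi_b(r)/r+C_2\lambda^2$ is thus at most $e^{-2\lambda\nu}$ on $[\nu m/2,\nu m]$ and at most $C$ on $[1,\nu m/2]$. Apply \eqref{eqn:second} and \eqref{eqn:Delta} to $\chi=e^{\lambda R}\psi$, and note that $\|P_{\nu m/2}\chi\|^2\le e^{\lambda\nu m}$.
\end{proof}

\begin{lemma}\label{lem:sweep}
There is $p_1>0$ such that, for every $L\ge1$ and every unit vector $\psi\in\cH_{\nu L/2}$, the output $\psi'$ of a sweep of length $L$ satisfies
\[
\bbE\|Q_\ell\psi'\|^2\le Ce^{-c\ell}\quad(\ell\ge0),\qquad \bbE F(\psi')\ge2p_1 .
\]
The constants do not depend on $L$.
\end{lemma}
\begin{proof}
Let $m_1=m_0+L$. For $m_0\le m\le m_1$, let $\Psi_m$ be the family of unnormalized vectors $K\psi$, indexed by seed and record, obtained after the blocks with indices greater than $m$. We give such families the norm $(\bbE\sum\|\cdot\|^2)^{1/2}$. Each block is a linear isometry for this norm.

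Define a truncated evolution by $\tilde\Psi_{m_1}=\psi$, letting $\tilde\Psi_{m-1}$ be the image of $P_{\nu m}\tilde\Psi_m$ under block $m$. Then $\|\tilde\Psi_m\|\le1$. Put
\[
z_m=e^{-\lambda\nu m}\|e^{\lambda R}\tilde\Psi_m\|^2 .
\]
We have $z_{m_1}\le1$, and Lemma~\ref{lem:weight} gives $z_{m-1}\le e^{-\lambda\nu}z_m+C$. Hence $z_m\le C$, and so $\|Q_{\nu m}\tilde\Psi_m\|\le Ce^{-\lambda\nu m/2}$. Adding up the discarded pieces,
\[
\|Q_{\nu m}\Psi_m\|\le\|\Psi_m-P_{\nu m}\tilde\Psi_m\|\le\sum_{m'=m}^{m_1}\|Q_{\nu m'}\tilde\Psi_{m'}\|\le Ce^{-\lambda\nu m/2}.
\]

The controls that remain after $\Psi_m$ have total size at most $7m$. By \eqref{eqn:out} and \eqref{eqn:split2},
\[
\bbE\|Q_{16m}\psi'\|^2\le2e^{-2m}+Ce^{-\lambda\nu m}.
\]
For $m>m_1$ the same bound follows from \eqref{eqn:out} applied to the whole sweep. This proves the first claim.

The same argument applies to the state $\chi$ just before the displacement of the kick. So $\rho=\bbE\ket\chi\bra\chi$ lies in the set of density operators with $\mathrm{Tr}(\rho Q_\ell)\le Ce^{-c\ell}$ for all $\ell$. This set is compact in trace norm. Moreover $\bbE F(\psi')=\mathrm{Tr}(\rho O)$, where
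\[
O=\bbE\big[D(-wu)\ket{\bar n}\bra{\bar n}D(wu)\big].
\]
By compactness, it suffices to show that $O$ has trivial kernel.

If $O\varphi=0$, then $\alpha\mapsto\iprod{\bar n|e^{-2i\alpha p}\varphi}$ vanishes on an interval. In the $p$-representation this function is the Fourier transform of the product of $\varphi$ with a Hermite function, so it is entire. It therefore vanishes identically. A Hermite function has finitely many zeros, so $\varphi=0$.
\end{proof}

\subsection{Properties of the test}
In this subsection time is counted from the start of a test, and its cycles are imagined to continue after the alarm. We write $\psi^{(j)}=\psi_{4j}$. We require $\eta_0\le w/2$ and put
\[
d_j=4\sum_{i>j}\eta_i\le8\eta_0(1+\sqrt j)e^{-\sqrt j}.
\]
The controls of a whole test have total size at most $d_0/2\le1$.

We compare the test with the \emph{passive} process, in which all controls are zero. Let $\bbE^0$ denote expectation for that process. Its record is a mixture of the laws $\bbP_n$ under which the outcomes are independent with mean $f(n)$ (cf.~\cite{BB}). Indeed, the $M_y$ are diagonal, so from a state $\chi$ and for an event $\cE$ determined by the outcomes before step $t$,
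\begin{equation}\label{eqn:passive}
\bbE^0\big[\one_\cE|\iprod{n|\psi_t}|^2\big]=|\iprod{n|\chi}|^2\,\bbP_n(\cE).
\end{equation}
Under $\bbP_n$ the $Z_i$ are independent with mean $(f(n)-\bar f)^2$.

Start both processes at the end of cycle $j$ from the same unit vector $\chi\in\cH_\ell$. For any such event $\cE$ and any projector $X$,
\begin{equation}\label{eqn:compare}
\bbE\big[\one_\cE\|X\psi_t\|^2\big]^{1/2}\le\bbE^0\big[\one_\cE\|X\psi_t\|^2\big]^{1/2}+\ell d_j .
\end{equation}
To see this, expand the difference of the two families of unnormalized vectors as a telescoping sum. Each term consists of passive evolution, which preserves $\cH_\ell$, then one factor $D(\alpha)-I$, then an isometry. By \eqref{eqn:small} its norm is at most $2\ell|\alpha|$. For $X=I$, \eqref{eqn:compare} extends to increasing unions of events.

\begin{lemma}\label{lem:accept}
The parameters $h$ and $\eta_0$ can be chosen so that $\bbP(J=\infty)\ge F(\psi)-p_1$ for every input $\psi$.
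\end{lemma}
\begin{proof}
For the input $\ket{\bar n}$, \eqref{eqn:azuma} and \eqref{eqn:compare} give
\[
\bbP(J<\infty)^{1/2}\le\Big(\sum_{j\ge1}2e^{-h^2\sqrt j/32}\Big)^{1/2}+8\bar r\eta_0 .
\]
Choose $h$ large and $\eta_0$ small so that this is at most $p_1/3$. For a general input, \eqref{eqn:split2} then gives $\bbP(J<\infty)\le\|\Pi\psi\|^2+p_1$.
\end{proof}

From now on $h$ and $\eta_0$ are fixed. We write $\varpi(\ell)$ for a bound of the form $Ce^{-c(\ln\ell)^2}$, whose constants may change. Square roots and tail sums of such bounds are again of this form.

\begin{lemma}\label{lem:certify}
For every input and all $1\le\ell\le j$,
\[
\bbE\big[\one_{J>j}\|Q_\ell\psi^{(j)}\|^2\big]\le\varpi(\ell).
\]
\end{lemma}
\begin{proof}
We may assume that $\ell$ is large. By \eqref{eqn:split2}, it is enough to treat inputs in $\cH_{\ell/2}$ and inputs orthogonal to $\cH_{\ell/2}$. For the former, \eqref{eqn:out} gives the bound $e^{4-\ell}$. For the latter we show that $\bbP(J>j_1)\le\varpi(\ell)$, where $j_1=\lfloor(\ln\ell)^2/4\rfloor\le j$.

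By \eqref{eqn:in}, $\bbE\|P_{\ell/4}\psi^{(i)}\|^2\le e^{4-\ell/2}$. By Markov's inequality, outside an event of probability at most $j_1\ell^2e^{4-\ell/2}$ we have $\|P_{\ell/4}\psi^{(i)}\|\le1/\ell$ for all $i<j_1$. Then
\begin{equation}\label{eqn:high}
\|R^{-1}\psi^{(i)}\|\le5/\ell\qquad(0\le i<j_1).
\end{equation}

No displacement separates the last two measurements of a cycle. Given the earlier cycles, the mean of $Z_i$ is thus the expectation of $\cS_{\eta_i}\big((f(N)-\bar f)^2\big)$ in the state $\psi^{(i-1)}$. Now
\[
(f(N)-\bar f)^2=\tfrac12+\bar f^2+\tfrac14(U^4+U^{-4})-\bar f\,(U^2+U^{-2}).
\]
By Lemma~\ref{lem:smooth}, this conditional mean is at least
\[
\tfrac12-C\|R^{-1}\psi^{(i-1)}\|/\eta_i .
\]
For $i\le j_1$ we have $\eta_i\ge\eta_0\ell^{-1/2}$. So under \eqref{eqn:high} all these means are at least $\frac14$.

On the other hand, $J>j_1$ implies $S_{j_1}\le hj_1^{3/4}\le j_1/8$. By \eqref{eqn:azuma}, the probability that both $J>j_1$ and \eqref{eqn:high} hold is at most $2e^{-cj_1}$.
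\end{proof}

\begin{lemma}\label{lem:late}
There is a sequence $g_j\to0$ such that, for every input and every step $t\ge8j$,
\[
\bbE\big[\one_{J=\infty}\|\Pi\psi_t\|^2\big]\le g_j,\qquad \bbP(8j\le J<\infty)\le g_j .
\]
Under A2, $g_j$ decays faster than every power of $j$.
\end{lemma}
\begin{proof}
We may assume that $j$ is large. Let $\ell_j$ be the largest integer $\ell\le j$ such that
\[
|f(n)-\bar f|\ge j^{-1/10}\qquad\text{for all $n\ne\bar n$ with $r_n\le\ell$.}
\]
By A1, $\ell_j\to\infty$. Under A2, $\ell_j\ge cj^{c}$. We prove the Lemma with $g_j=\varpi(\ell_j)$.

The event $\{J>2j\}$ is contained in $\{J>j\}\cap\cE$, where
\[
\cE=\{S_{2j}-S_j\le3hj^{3/4}\}.
\]
If $n\ne\bar n$ and $r_n\le\ell_j$, then $S_{2j}-S_j$ has mean at least $j^{4/5}$ under $\bbP_n$. Hence $\bbP_n(\cE)\le2e^{-cj^{3/5}}$ by \eqref{eqn:azuma}. For any state in $\cH_{\ell_j}$ at the end of cycle $j$, \eqref{eqn:passive} and \eqref{eqn:compare} then give
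\[
\bbE\big[\one_\cE\|\Pi\psi^{(2j)}\|^2\big]\le Ce^{-\sqrt j}.
\]
For the actual state at that time we use \eqref{eqn:split2} and Lemma~\ref{lem:certify}:
\begin{equation}\label{eqn:alive}
\bbE\big[\one_{J>2j}\|\Pi\psi^{(2j)}\|^2\big]\le Ce^{-\sqrt j}+2\,\bbE\big[\one_{J>j}\|Q_{\ell_j}\psi^{(j)}\|^2\big]\le\varpi(\ell_j).
\end{equation}

Next, $\{8j\le J<\infty\}$ is contained in $\{J>2j\}\cap\cE'$, where
\[
\cE'=\big\{|S_{j'}-S_{2j}|>\tfrac12h(j')^{3/4}\text{ for some }j'\ge8j\big\}.
\]
Regard $\bbP(\cE')$ and $\bbE\|\Pi\psi_t\|^2$ as effects of the state $\chi$ at the end of cycle $2j$. At $\chi=\ket{\bar n}$ both are at most $Ce^{-c\sqrt j}$, by \eqref{eqn:azuma} and \eqref{eqn:compare}. By \eqref{eqn:split2}, both are at most $Ce^{-c\sqrt j}+2\|\Pi\chi\|^2$ in general. Integrate over $\{J>2j\}$ and apply \eqref{eqn:alive}.
\end{proof}

\subsection{Proof of Convergence}
Fix an integer $\Lambda$ with $\Lambda^3\ge1024/\nu$. Let $\cB_s$ be the event that attempt $s$ starts. Let $\cG_s\subset\cB_s$ be the event that its first test raises no alarm, and $\cW_s\subset\cG_s$ the event that its second test never raises one. The $\cW_s$ are disjoint, and $\cB_{s+1}=\cB_s\setminus\cW_s$. Every sweep and test uses fresh random numbers, so the preceding Lemmas apply conditionally on what happened before it.

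\begin{lemma}\label{lem:attempts}
For every initial state, $\sum_s\bbP(\cG_s)\le C$. If $i$ is a power of $\Lambda$ and $\psi_0\in\cH_{\nu i^3/4}$, then $\bbP(\cB_{2i})\le\varpi(i)$.
\end{lemma}
\begin{proof}
Consider a sweep of length $L$ followed by a test, with input $\chi$. Suppose first that $\chi\in\cH_{\nu L/2}$. Then $\bbP(J=\infty)\ge p_1$ by Lemmas~\ref{lem:sweep} and~\ref{lem:accept}. Also $\bbE[\one_{J<\infty}\|Q_\ell\psi^{(J)}\|^2]\le Ce^{-c\ell}$, by Lemma~\ref{lem:sweep}, \eqref{eqn:out} with $A=1$, and \eqref{eqn:split2}. For arbitrary $\chi$, \eqref{eqn:split2} and \eqref{eqn:split} now give
\begin{align}
\bbP(J=\infty)&\ge p_1-3\|Q_{\nu L/2}\chi\|,\label{eqn:trial1}\\
\bbE\big[\one_{J<\infty}\|Q_\ell\psi^{(J)}\|^2\big]^{1/2}&\le Ce^{-c\ell}+\|Q_{\nu L/2}\chi\|.\label{eqn:trial2}
\end{align}

Let $\chi_s$ and $\chi_s'$ be the inputs of the two sweeps of attempt $s$, and put
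\[
t_s=\bbE\big[\one_{\cB_s}\|Q_{\nu L_s/2}\chi_s\|^2\big]^{1/2},\qquad
t_s'=\bbE\big[\one_{\cG_s}\|Q_{\nu s/2}\chi_s'\|^2\big]^{1/2}.
\]
Lemma~\ref{lem:certify} gives $t_s'\le\varpi(s)$, whatever the initial state. By \eqref{eqn:trial1},
\begin{equation}\label{eqn:success}
\bbP(\cG_s)\ge p_1\bbP(\cB_s)-3t_s,\qquad \bbP(\cW_s)\ge p_1\bbP(\cG_s)-\varpi(s).
\end{equation}
Summing the second inequality over $s$ proves the first claim.

Attempt $s+1$ starts at an alarm of one of the two tests of attempt $s$. We apply \eqref{eqn:trial2} to both, with $\ell=\nu L_{s+1}/2\ge\nu s/2$. Minkowski's inequality gives
\begin{equation}\label{eqn:trec}
t_{s+1}\le t_s+t_s'+Ce^{-cs}\le t_s+\varpi(s).
\end{equation}

Now let $\psi_0\in\cH_{\nu i^3/4}$. We may assume that $i$ is large. The controls of attempt $s$ have total size at most $7L_s+7s+2\le16L_s$. Those applied before attempt $i$ therefore have total size at most
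\[
16\sum_{s<i}L_s\le16i^2+32i^3/\Lambda^3\le\nu i^3/16 .
\]
Since $L_i=i^3$, \eqref{eqn:out} gives $t_i\le e^{-\nu i^3/8}$. By \eqref{eqn:trec}, $t_s\le\varpi(i)$ for all $s\ge i$. Then \eqref{eqn:success} yields
\[
\bbP(\cB_{s+1})\le(1-p_1^2)\,\bbP(\cB_s)+\varpi(i)\qquad(s\ge i).
\]
Iterating this $i$ times proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
All controls have modulus at most $3w/2\le\bar\alpha$, and they depend only on the seed and the outcomes.

\emph{Part (b).} Let $k$ be large, and let $i$ be the largest power of $\Lambda$ with $60i^3\le k$. Put $c_0=\nu/(240\Lambda^3)$, so that $c_0k\le\nu i^3/4$. Suppose that $\psi_0\in\cH_{c_0k}$.

Apart from their second tests, the attempts $s<2i$ take at most
\[
\sum_{s<2i}(7L_s+4s+7s)\le18(2i^2+2i^3)\le54i^3
\]
steps. Those of their second tests that have $J<8i$ take at most $64i^2$ steps in all. For large $k$ we have $54i^3+64i^2\le k-8i$. Hence at least one of the following occurs:
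\begin{enumerate}
\item attempt $2i$ starts;
\item some second test has $8i\le J<\infty$;
\item some second test starts by step $k-8i$ and has $J=\infty$.
\end{enumerate}
We apply Lemma~\ref{lem:late} conditionally at the start of each second test, and then Lemma~\ref{lem:attempts}. This gives
\[
\bbE\|\Pi\psi_k\|^2\le\bbP(\cB_{2i})+2g_i\sum_s\bbP(\cG_s)\le\varpi(i)+Cg_i .
\]
Let $\epsilon_k'$ be the supremum of the left side over unit vectors $\psi_0\in\cH_{c_0k}$, or zero if there are none. Since $i\ge ck^{1/3}$, we have $\epsilon'_k\to0$. For arbitrary $\psi_0$ and every $k$, \eqref{eqn:split2} gives
\[
\bbE\|\Pi\psi_k\|^2\le\|Q_{c_0k}\psi_0\|^2+3\sqrt{\epsilon_k'} .
\]
Integrating with respect to $\mu$ proves (b), with $\epsilon_k=3\sqrt{\epsilon_k'}$.

\emph{Part (a).} By Lemma~\ref{lem:attempts} and \eqref{eqn:split2},
\[
\bbP(\cB_{2i})\le\cT_\mu(\nu i^3/4)+\varpi(i)\longrightarrow0
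\]
along the powers of $\Lambda$. Almost surely there are finitely many attempts, and so $\sum_k|\alpha_k|<\infty$.

The change of $F$ caused by a measurement is a martingale increment bounded by $1$. By \eqref{eqn:small}, the change caused by the displacement is at most $4\bar r|\alpha_k|$, which is almost surely summable. As $0\le F\le1$, the martingale has almost surely bounded paths. A martingale with bounded increments converges almost surely on the event that its path is bounded~\cite[Th.~4.3.1]{Durrett}. Hence $F(\psi_k)$ converges almost surely. The limit is $1$ because $e_k(\mu)\to0$.

\emph{Part (c).} Under A2, Lemma~\ref{lem:late} shows that $\epsilon_k'$, and hence $\epsilon_k$, decays faster than every power of $k$.

Now freeze $\omega$. Let $\epsilon_k''(\omega)$ be the sum of the mean infidelities at step $k$ over the initial states $\ket n\in\cH_{c_0k}$. A positive matrix has norm at most its trace, so $\epsilon_k''(\omega)$ bounds the mean infidelity for every initial state in $\cH_{c_0k}$. Also
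\[
\bbE_\omega\,\epsilon_k''(\omega)\le(c_0k)^2\epsilon_k' .
\]
Thus, for almost every $\omega$, we have $\sum_kk^s\epsilon_k''(\omega)<\infty$ for all integers $s$. By \eqref{eqn:split2}, (b) holds for the frozen feedback with remainder $3\sqrt{\epsilon_k''(\omega)}$.

For frozen $\omega$, the probability of $\bigcap_s\cB_s$ is a decreasing limit of effects, hence an effect. For almost every $\omega$ it vanishes at every Fock state, and so it vanishes identically. The rest of the proof of (a) applies unchanged.

\emph{Part (d).} Fix a unit vector $\psi$, and freeze the first argument of the given feedback at $\psi$. This produces an output feedback that agrees with the given one when $\psi_0=\psi$. For this output feedback, $\bbE F(\psi_k)$ is an effect. By \eqref{eqn:in} with $\ell=\bar r$ and $A=d=\bar\alpha k$, it is at most $e^{-2\bar\alpha k}$ on the range of $Q_{\bar r+3\bar\alpha k}$. By \eqref{eqn:split2}, its value at $\psi$ is at most
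\[
1-\|Q_{\bar r+3\bar\alpha k}\psi\|^2+3e^{-\bar\alpha k}.
\]
Integration with respect to $\mu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $|\bar f-\iprod{\psi|f(N)\psi}|\le2\|\Pi\psi\|^2$, and therefore
\[
V(\psi)\ge\sum_{n\ne\bar n}(\sigma_n-2\delta)|\iprod{n|\psi}|^2 .
\]
For large $\ell$, Markov's inequality bounds $\cT_\mu(\ell)$ in the three cases by
\[
\frac{E+1}{\ell^2},\qquad \frac E{(\ell^2-1)^s},\qquad \frac E{2\ln\ell-O(1)} .
\]
The upper bounds follow from (b) and (c).

For the lower bound in (i), give mass $2\epsilon$ to $\ket n$ with $n=\lfloor E/(2\epsilon)\rfloor$, and the remaining mass to $\ket0$. Let $k=\lceil\sqrt{E/\epsilon}/(5\bar\alpha)\rceil$. For large $E$ we have $3\bar\alpha k+\bar r<r_n$, and (d) gives $e_k(\mu)\ge2\epsilon-3e^{-\bar\alpha k}>\epsilon$.

For (ii) and (iii), let $k$ be large and $n=\lceil(3\bar\alpha k+\bar r)^2\rceil$. In (ii), give mass $E/n^s$ to $\ket n$ and the rest to $\ket0$. In (iii), give mass $E/(\sigma_n+\delta)$ to $\ket n$ and the rest to $\ket{\bar n}$. Then apply (d).
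\end{proof}

\begin{remark}\label{rem:ass}
The assumptions can be read off from
\[
f(n)-\bar f=-2\sin\big((n-\bar n)\phi\big)\sin\big(2\theta+(n+\bar n)\phi\big).
\]
If the first factor vanishes for some $n\neq\bar n$, then $\phi/\pi$ is rational and both $M_y$ have multiple eigenvalues. If the second vanishes, one of the $M_y$ takes the same value at $n$ and $\bar n$. So A1 holds whenever both operators are non-degenerate, which is the hypothesis of~\cite{SMR}. Irrationality of $\phi/\pi$ alone gives A1 for all but countably many $\theta$.

For fixed $\theta$, each factor is smaller than $n^{-2}$ in modulus on a set of $\phi\in[0,\pi]$ of measure $O(n^{-2})$. By the Borel--Cantelli lemma, A2 holds for almost every $\phi$.
\end{remark}

\begin{remark}
The constants $c_0$ and $3\bar\alpha$ in (b) and (d) do not match, and we have not tried to optimize either. The controller does not know the initial state and begins by displacing it. Theorem~\ref{the:main} is thus a statement about convergence and its speed, and does not assert Lyapunov stability.
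\end{remark}

\section{Conclusion}
For the ideal untruncated photon box with a distinguishable target, one bounded output feedback drives every initial state to the target almost surely. Up to a constant rescaling of time and a uniformly vanishing remainder, its infidelity is as small as that of any feedback with full knowledge of the state. In particular, the optimal settling time grows like the square root of the initial energy. The exact constant in this law, and the effect of photon loss, are not determined here.

\end{document}
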